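\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Hx}{{\mathcal{H}_\cX}}
\newcommand{\Hy}{{\mathcal{H}_\cY}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\bM}{\overline{M}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pd}{\partial}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}
\newtheorem{thm}{Theorem}

\title{Optimal convergence rates of gradient-based kernel dimension reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the convergence rate of the matrix used in gradient-based kernel dimension reduction (gKDR). The known rate lies between $n^{-1/4}$ and $n^{-1/3}$, and requires a range condition on the derivative of the kernel. We show that the same estimator, with less regularization, attains $n^{-1/2}$ under this condition. We then remove the condition, which fails for all Gaussian and Mat\'ern kernels. For a Mat\'ern kernel of Sobolev order $s>m+2$ on $\R^m$ and every compactly supported input distribution, gKDR has the rate $\sqrt{J_n/n}$, where $J_n$ is a regularized Fisher information of that distribution. No estimator has a better worst-case rate, even if it knows the input distribution. When the Fisher information is finite, gKDR is $\sqrt n$-consistent and asymptotically normal. With further regularity, this holds also for the Gaussian kernel of fixed bandwidth.
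\end{abstract}

\section{Introduction}

In many problems of supervised learning, a few linear features of the input carry all its information about the output. For an input $X\in\R^m$ and an output $Y$ of any type, this is expressed by
\begin{equation}\label{eq:edr}
 Y\indep X \mid B^TX,
\end{equation}
where $B$ is an $m\times d$ matrix with orthonormal columns and $d<m$. The column space of $B$ is known as the EDR space. This paper studies the accuracy of a kernel method for estimating it.

Since the derivatives of any regression function point into the EDR space, many methods start from a nonparametric estimate of the gradient. Averages of derivatives and of their products can be estimated at the rate $n^{-1/2}$ by kernel smoothing, if the density of $X$ is sufficiently smooth \cite{HS89,Samarov93}. Iterative local linear fitting reaches this rate for the subspace when $d$ is small \cite{Hristache01}, and smoothed gradient outer products reach it when the density of $X$ is known \cite{Yuan23}. The gradient outer product of kernel ridge regression has recently been analyzed for high-dimensional multi-index models \cite{Zhu26}.

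The subject of this paper is the {\em gradient-based kernel dimension reduction} (gKDR) of Fukumizu and Leng \cite{FL11}. It differentiates an estimate of the conditional kernel mean of $Y$, and takes the leading eigenvectors of an $m\times m$ matrix built from the derivatives. Their main theorem gives the rate $n^{-\min\{1/3,(2\beta+1)/(4\beta+4)\}}$ for this matrix, where $\beta\ge0$ is the exponent in a range condition on the derivative of the kernel. The journal version \cite{FL14} keeps the condition and the exponent, and a recent extension to treatment regimes \cite{Son26} proves consistency.

Closest to our analysis is the later theory of kernel ridge regression. Optimal rates are known for conditional kernel means in Sobolev-type norms \cite{Li22,Li24} and for plug-in derivatives \cite{LiuLi23}. Applied to gKDR they give nonparametric rates, as they do not use the averaging over the data points. For {\em linear} functionals, regularization of order $1/n$ is known to be appropriate \cite{Hirshberg19,TuoZou24}, and Tuo and Zou \cite{TuoZou24} obtain sharp rates for Sobolev kernels and designs comparable to the uniform one. The gKDR matrix is, however, a {\em quadratic} functional of the derivative of a Hilbert space valued function, and the method is intended for general input distributions.

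We first improve the rate of \cite{FL11} to $n^{-1/2}$ for every $\beta\geq -1/2$. Our main result, Theorem \ref{thm:main}, then dispenses with the range condition. For Mat\'ern kernels it identifies the minimax rate separately for each compactly supported input distribution, with no assumption on a density, and shows that gKDR attains all these rates with the single choice $\eps_n=1/n$. The main new step is a trace norm inequality, which shows that the whole quadratic problem is no harder than estimating an average derivative. We also prove asymptotic normality, and treat the Gaussian kernel, whose function space does not contain the regression functions of the model \eq{eq:edr}.

\section{Convergence of gradient-based kernel dimension reduction}

We write $\|\cdot\|_P$ for the norm of $L^2(P_X)$, and $\|\cdot\|_F$, $\|\cdot\|_{HS}$, $\|\cdot\|_1$ for the Frobenius, Hilbert--Schmidt and trace norms. The operator $u\otimes v$ maps $f$ to $\la v,f\ra u$. The positive constants $c,K$ do not depend on $n$ and may change from line to line.

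\subsection{The estimator and its known rate}
\label{sec:review}

Let $k_\cX$ and $k_\cY$ be measurable positive definite kernels on $\R^m$ and $\cY$, with separable reproducing kernel Hilbert spaces (RKHS) $\Hx$ and $\Hy$. We assume $k_\cX(x,x)\le\kappa$ with $\kappa\geq1$, and normalize $k_\cY(y,y)\le1$. We also assume that $\Phi(x)=k_\cX(\cdot,x)$ is continuously differentiable as a map into $\Hx$. With $g_x^a=\pd_a\Phi(x)$, we then have $\pd_af(x)=\la f,g_x^a\ra$ for $f\in\Hx$. The targets of gKDR are
\[
 M_{ab}(x)=\la\pd_a\Psi(x),\pd_b\Psi(x)\ra_\Hy,\qquad \bM=E[M(X)],
\]
where $\Psi(x)=E[k_\cY(\cdot,Y)|X=x]$.

Let $C=E[\Phi(X)\otimes\Phi(X)]$ be the covariance operator. For an i.i.d.~sample $(X_i,Y_i)_{i=1}^n$, put $\Phi_i=\Phi(X_i)$, $\hC=\frac1n\sum_i\Phi_i\otimes\Phi_i$, and
\[
 \hA=\Bigl(\frac1n\sum_{i=1}^n k_\cY(\cdot,Y_i)\otimes\Phi_i\Bigr)(\hC+\eps_nI)^{-1}.
\]
The estimators of \cite{FL11} are
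\[
 \widehat M_{n,ab}(x)=\la\hA g_x^a,\hA g_x^b\ra_\Hy,\qquad
 \tilde M_n=\frac1n\sum_{i=1}^n\widehat M_n(X_i),
\]
and $\widehat B$ consists of the $d$ leading eigenvectors of $\tilde M_n$.

The standing assumption of \cite{FL11} is\footnote{This is the assumption under which $M(x)$ is defined in Sec.~2.3.1 of \cite{FL11}. The statement of the theorem there repeats it only for $g=k_\cY(\cdot,y)$. We use it for all $g$. The two forms agree if $\cY$ is finite.}
\begin{center}
(A)\quad $E[g(Y)|X=\cdot]$ has a version in $\Hx$ for every $g\in\Hy$.
\end{center}
By the closed graph theorem, the version orthogonal to $\ker C$ depends boundedly on $g$. Taking the adjoint, we obtain a bounded operator $A:\Hx\to\Hy$ with $\Psi(X)=A\Phi(X)$ almost surely. Under (A) we fix any such $A$, use the version $\Psi=A\Phi$, and put $L=\max\{1,\|A\|\}$. If $C$ is injective, $A$ is unique. If $X$ has a Lebesgue density, then
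\begin{equation}\label{eq:kerC}
 g_X^a\perp\ker C\quad\text{almost surely},
\end{equation}
because the gradient of a $C^1$ function vanishes almost everywhere on its zero set and $\ker C$ is separable. In both cases $\bM$ does not depend on the choice of $A$.

The result to be improved is stated as follows.

\begin{thm}[\cite{FL11}]\label{thm:old}
Suppose that (A) holds, $C$ is injective, and
\begin{equation}\label{eq:range}
 g_x^a=C^{\beta+1}h_x^a,\qquad h^a_x\in\Hx\quad(a=1,\dots,m)
\end{equation}
with $\beta\ge0$. For $\eps_n=n^{-\max\{\frac13,\frac1{2\beta+2}\}}$, the error $\widehat M_n(x)-M(x)$ is $O_p\bigl(n^{-\min\{\frac13,\frac{2\beta+1}{4\beta+4}\}}\bigr)$. So is $\tilde M_n-\bM$, provided $E\|M(X)\|_F^2$ and $E\|h_X^a\|$ are finite.
\end{thm}

\subsection{Limitations of the assumptions}
\label{sec:limit}

The range condition excludes the usual kernels. Suppose $k_\cX$ is translation invariant with a positive spectral density, as are the Gaussian and Mat\'ern kernels. Let $S:\Hx\to L^2(P_X)$ be the natural map. As $C=S^*S$, the operators $C^{1/2}$ and $S^*$ have the same range. Thus \eq{eq:range} with $\beta\ge-1/2$ would give $g_x^a=E[h(X)\Phi(X)]$ for some $h\in L^2(P_X)$. Taking Fourier transforms, we would have
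\[
 i\omega_ae^{i\omega^Tx}=E\bigl[h(X)e^{i\omega^TX}\bigr]\qquad(\omega\in\R^m).
\]
Only the right hand side is bounded, so this is impossible for every $x$ and every $P_X$.

For the Gaussian kernel, (A) is also in conflict with \eq{eq:edr}. If both hold and $X$ has a density, the derivative of $f=A^*g$ in a direction orthogonal to the EDR space vanishes on a set of positive Lebesgue measure. Since $f$ is analytic and tends to zero at infinity, $f=0$. Hence $\Psi=0$.

\subsection{Optimal rates}

Put $R=(I+nC)^{-1}$ and $\|f\|_{(n)}^2=\|f\|_\Hx^2+n\|f\|_P^2=\la f,R^{-1}f\ra$. Our rates are expressed through
\begin{equation}\label{eq:dual}
 \|R^{1/2}\mu\|=\max\{\la\mu,f\ra : \|f\|_{(n)}\le1\}\qquad(\mu\in\Hx),
\end{equation}
which is a modulus of continuity as in the minimax theory of linear functionals \cite{Donoho94}. We state the results for $\eps_n=1/n$; any constant multiple is covered by rescaling $k_\cX$.

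The lower bounds hold already in the {\em binary model}. There $P_X$ is fixed and known, $Y=\pm1$, $k_\cY(y,\tilde y)=y\tilde y$, and $E[Y|X]=f(X)$ with $\|f\|_\Hx\le1/(2\sqrt\kappa)$. In this model (A) holds with $\Psi=f$ and $L=1$.

\subsubsection{General kernels}

Define $\rho_n(x)^2=\sum_{a=1}^m\|R^{1/2}g_x^a\|^2$.

\begin{thm}\label{thm:general}
Assume (A) and let $\eps_n=1/n$.

(i) For every $x$, $\widehat M_n(x)-M(x)=O_p(\rho_n(x))$. If $\sup_{x,a}\|g_x^a\|<\infty$, then $\tilde M_n-\bM=O_p(n^{-1/2}+E\rho_n(X))$.

(ii) If \eq{eq:range} holds with $\beta>-1$, then
\[
 \widehat M_n(x)-M(x)=O_p\bigl(n^{-\min\{\frac12,\beta+1\}}\bigr).
\]
The same rate holds for $\tilde M_n-\bM$ if also $E\|h_X^a\|<\infty$ and $\sup_{x,a}\|g_x^a\|<\infty$.

(iii) There is $c>0$, depending only on $k_\cX$ and $x$, such that in the binary model every estimator $T_n$ satisfies
\[
 \sup_f\,\Pr\nolimits_f\bigl(\|T_n-M(x)\|_F\ge c\rho_n(x)\bigr)\ge1/4.
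\]
\end{thm}

All proofs are in the Appendix. Part (ii) gives $n^{-1/2}$ for all the values of $\beta$ in Theorem \ref{thm:old}. By (iii) this is optimal, since $\rho_n(x)^2\ge\sum_a\|g_x^a\|^2/(1+n\kappa)$. The bound on $\|g_x^a\|$ is automatic for translation invariant kernels.\footnote{Some such condition is needed in the last assertion of Theorem \ref{thm:old} as well. Let $m=1$ and $k_\cX(x,\tilde x)=\varphi(x)\varphi(\tilde x)$, and take the binary model with $f=0$. If $|\varphi'(X)|$ has a Pareto tail of index $\alpha\in(1,2)$, the moment conditions hold, but $\tilde M_n$ has the order of $n^{-2}\sum_i\varphi'(X_i)^2$, namely $n^{2/\alpha-2}$.}

\subsubsection{Mat\'ern kernels}

Without the range condition, the average $\tilde M_n$ can converge much faster than its summands. To describe its rate, put $\mu_a=E[g_X^a]$ and
\begin{align}
 J_n&=\sum_{a=1}^m\bigl\la\mu_a,(C+n^{-1}I)^{-1}\mu_a\bigr\ra\nonumber\\
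 &=\sum_{a=1}^m\sup_{f\in\Hx}\Bigl\{2E[\pd_af(X)]-\|f\|_P^2-\tfrac1n\|f\|_\Hx^2\Bigr\}.\label{eq:Jn}
\end{align}
This is a penalized form of Huber's variational expression of the Fisher information \cite{Huber81}. Recall that $P_X$ has finite Fisher information if there are $\zeta_a\in L^2(P_X)$ with
\begin{equation}\label{eq:ibp}
 E[\pd_af(X)]=-E[f(X)\zeta_a(X)]\qquad(f\in C_c^\infty(\R^m)).
\end{equation}
In that case $X$ has a weakly differentiable density $p$, we have $\zeta_a=\pd_ap/p$, and the information is $J=\sum_a\|\zeta_a\|_P^2$. Otherwise $J=\infty$.

The RKHS of a Mat\'ern kernel is a Sobolev space $H^s=H^s(\R^m)$. If $X$ is bounded, (A) holds for it whenever $\Psi$ has $\lceil s\rceil$ continuous derivatives, so that (A) is compatible with \eq{eq:edr}. The following is our main result.

\begin{thm}\label{thm:main}
Assume that $\Hx=H^s$ with an equivalent norm, where $s>m+2$. Let $\Omega$ be a closed ball and $\eps_n=1/n$. There are $c,K>0$, depending only on $k_\cX$ and $\Omega$, such that the following holds for every probability $P_X$ on $\Omega$ and every $n$.

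(i) Under (A),
\[
 E\|\tilde M_n-\bM\|_F\le KL^2\sqrt{J_n/n}.
\]

(ii) In the binary model, every estimator $T_n$ satisfies
\[
 \sup_f\,\Pr\nolimits_f\bigl(\|T_n-\bM\|_F\ge c\sqrt{J_n/n}\,\bigr)\ge1/4.
\]

(iii) $J_n$ increases to $J$ as $n\to\infty$. Hence the minimax rate is $n^{-1/2}$ if and only if $J<\infty$.
\end{thm}

The estimator uses no knowledge of $P_X$, while its competitors in (ii) may. No logarithmic factor is lost, and $A$ need not be Hilbert--Schmidt.

When $J<\infty$ we can identify the limit law. Put $\Lambda_{ab}=-\pd_a\pd_b\Psi-\zeta_a\pd_b\Psi$ and
\[
 F_{ab}(x,y)=M_{ab}(x)-\bM_{ab}+\bigl\la\Lambda_{ab}(x)+\Lambda_{ba}(x),\,k_\cY(\cdot,y)-\Psi(x)\bigr\ra_\Hy.
\]

\begin{thm}\label{thm:clt}
In the setting of Theorem \ref{thm:main}, assume (A) and $J<\infty$. Then
\begin{equation}\label{eq:linear}
 \tilde M_n-\bM=\frac1n\sum_{i=1}^nF(X_i,Y_i)+o_p(n^{-1/2}).
\end{equation}
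Consequently $\sqrt n(\tilde M_n-\bM)$ converges in law to the centered Gaussian matrix with the covariance of $F(X,Y)$.
\end{thm}

The score $\zeta$ enters through integration by parts, as it does for average derivatives \cite{HS89,Samarov93}. Here no lower bound on the density, higher derivative of the density, trimming or sample splitting is needed.

\subsubsection{Gaussian kernel}

By Sec.~\ref{sec:limit}, a useful theorem for the Gaussian kernel must avoid both (A) and \eq{eq:range}. This is possible with a much smaller $\eps_n$.

\begin{thm}\label{thm:gauss}
Let $k_\cX$ be a Gaussian kernel with fixed bandwidth. Assume that $P_X$ is supported on a compact convex set $\Omega$, and has a density with $p(x)\ge c\,{\rm dist}(x,\pd\Omega)^\nu$ on $\Omega$ for some $\nu\ge0$. Put $\gamma=m+\nu+2$, and assume that $\Psi$ has a version of class $C^r$ near $\Omega$ for an integer $r>6\gamma+1$. Let
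\[
 \eps_n=N^{-N},\qquad N=\lceil n^\theta\rceil,\qquad \frac1{2(r-2\gamma-1)}<\theta<\frac1{8\gamma}.
\]
Then $\tilde M_n-\bM=O_p(n^{-1/2+\gamma\theta})$. If $J<\infty$, the conclusions of Theorem \ref{thm:clt} hold.
\end{thm}

The first rate is always faster than $n^{-3/8}$. We have not tried to minimize $r$.

\subsubsection{Discussions}

The upper bounds pass to the subspace. If the $d$-th largest eigenvalue of $\bM$ exceeds the next one, the projector onto the $d$ leading eigenvectors is a smooth function of the matrix near $\bM$. Thus $\widehat B\widehat B^T$ inherits the rates of $\tilde M_n$, and by the delta method it inherits asymptotic normality. If \eq{eq:edr} holds, $X$ has a density and $\bM$ has rank $d$, the limit of $\widehat B\widehat B^T$ is $BB^T$.

The threshold $m+2$ in Theorem \ref{thm:main} cannot be lowered.

\begin{thm}\label{thm:sharp}
Let $\Hx=H^s$ with $m/2+1<s<m+2$, and $\eps_n=1/n$. Assume that $X$ has a density bounded away from $0$ and $\infty$ on some cube. In the binary model with $f=0$, for large $n$,
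\[
 E\|\tilde M_n-\bM\|_F\ge c\,n^{-1+\frac{m+2}{2s}}.
\]
This order is larger than $n^{-1/2}$, whether or not $J$ is finite.
\end{thm}

\section{Examples}

First let $p(x)\propto(1-\|x\|^2)^\nu$ on the unit ball. Here $J<\infty$ exactly when $\nu>1$. For such $\nu$ and smooth $\Psi$, Theorems \ref{thm:clt} and \ref{thm:gauss} give the same $\sqrt n$ limit law for the Mat\'ern and Gaussian kernels.

Next let $X$ be uniform on $[-1,1]^m$, as in the synthesized data of \cite{FL11}. Then $E[\pd_af(X)]$ is a multiple of the difference between the integrals of $f$ over two faces. The trace and interpolation inequalities on the cube give
\[
 |E[\pd_af(X)]|\le K\|f\|_P^{1-\frac1{2s}}\|f\|_{H^s}^{\frac1{2s}}\le Kn^{-\frac12+\frac1{4s}}\|f\|_{(n)}.
\]
This order is attained by $f(x)=h^{s-1/2}\varphi((x^a-1)/h)\chi(x)$ with $h=n^{-1/(2s)}$, where $\varphi,\chi$ are smooth with compact support, $\varphi(0)=1$, and $\chi=1$ on the cube. By \eq{eq:dual} and Theorem \ref{thm:main}, the minimax rate is exactly $n^{-1/2+1/(4s)}$ for $s>m+2$, and gKDR attains it.

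The synthesized responses of \cite{FL11} are smooth functions of $X$ plus independent noise, so that $\Psi$ is $C^\infty$ for Gaussian $k_\cY$. Theorem \ref{thm:old} does not apply to these data with the Gaussian kernel. Theorem \ref{thm:gauss} applies, and gives $O_p(n^{-1/2+\delta})$ for any prescribed $\delta>0$.

\section{Concluding remarks}

We have shown that the exponents in the original analysis of gKDR can be raised to $1/2$, and that the range condition is unnecessary. With a smooth Mat\'ern kernel, the difficulty of estimating $\bM$ is governed by the regularized Fisher information of the input, and gKDR adapts to it without tuning.

Our lower bounds concern the matrices, as does Theorem \ref{thm:old}, and do not impose \eq{eq:edr}. When $J=\infty$, other methods may estimate the EDR space faster than $\bM$ can be estimated. We have not settled the case $s=m+2$, the optimal rate for the Gaussian kernel when $J=\infty$, or the extension of Theorem \ref{thm:main} to unbounded inputs and growing $m$.

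\appendix

\section{Error of the kernel estimator for the regression function}

Put $\hR=(I+n\hC)^{-1}$, $\Delta=\hA-A$ and $\xi_i=k_\cY(\cdot,Y_i)-\Psi(X_i)$. Let $E_*$ denote the conditional expectation given $X_1,\dots,X_n$. The following bounds are variants of known ones. Part (i) is the usual bias--variance computation; compare \cite{TuoZou24}. The use of the Sherman--Morrison formula in (ii) follows \cite{MR22}, and a comparison of the same kind appears in \cite{PWX23}.

\begin{thm}\label{thm:basic}
Assume (A) and let $\eps_n=1/n$.

(i) If $g\in\Hx$ depends only on $X_1,\dots,X_n$, then $E_*\|\Delta g\|^2\le L^2\la g,\hR g\ra$.

(ii) $E[\hR]\le(1+\kappa)R$, and $E[\hR|X_i]\le2(1+\kappa)R$ for $n\ge2$.
\end{thm}

\begin{proof}
The definition of $\hA$ gives
\begin{equation}\label{eq:normal}
 \Delta(I+n\hC)=-A+\sum_{i=1}^n\xi_i\otimes\Phi_i.
\end{equation}
Under $E_*$ the $\xi_i$ are independent and centered, with $E_*\|\xi_i\|^2\le1$. Hence
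\[
 E_*\|\Delta g\|^2\le\|A\hR g\|^2+\sum_i\la\Phi_i,\hR g\ra^2\le L^2\la\hR g,(I+n\hC)\hR g\ra=L^2\la g,\hR g\ra.
\]

For (ii), put $C'=C/(1+\kappa)$. For a fixed operator $W\ge I$ we have $\la\Phi_j,W^{-1}\Phi_j\ra\le\kappa$, and so
\begin{align*}
 E[(W+\Phi_j\otimes\Phi_j)^{-1}]&=W^{-1}-E\Bigl[\frac{W^{-1}\Phi_j\otimes W^{-1}\Phi_j}{1+\la\Phi_j,W^{-1}\Phi_j\ra}\Bigr]\\
 &\le W^{-1}-W^{-1}C'W^{-1}\le(W+C')^{-1}.
\end{align*}
The last step is $I-T\le(I+T)^{-1}$ for $T=W^{-1/2}C'W^{-1/2}$. Applying this conditionally, we replace the terms $\Phi_j\otimes\Phi_j$ in $\hR^{-1}$ by $C'$ one at a time. The result is $E[\hR]\le(I+nC')^{-1}\le(1+\kappa)R$. Deleting the $i$-th term increases $\hR$, so likewise $E[\hR|X_i]\le(I+(n-1)C')^{-1}\le2(1+\kappa)R$.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}
\label{app:general}

Let $e(x)^2=\sum_a\|\Delta g_x^a\|^2$. Expanding $\hA=A+\Delta$, we have
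\[
 \|\widehat M_n(x)-M(x)\|_F\le2\sqrt{\tr M(x)}\,e(x)+e(x)^2.
\]
For $n\geq2$, Theorem \ref{thm:basic} gives
\begin{equation}\label{eq:e}
 E[e(x)^2]\le KL^2\rho_n(x)^2,\qquad E[e(X_i)^2|X_i]\le KL^2\rho_n(X_i)^2.
\end{equation}
As $\rho_n(x)^2\le\sum_a\|g^a_x\|^2$, the first claim of (i) follows. If $\|g_x^a\|$ is bounded, so are $M$ and $\rho_n$. Then $E\|\tilde M_n-\frac1n\sum_iM(X_i)\|_F\le KL^2E\rho_n(X)$ and $\frac1n\sum_iM(X_i)-\bM=O_p(n^{-1/2})$, which proves the second claim.

For $0\le\lambda\le\kappa$, the ratio $\lambda^{2\beta+2}/(1+n\lambda)$ is at most $n^{-(2\beta+2)}$ if $-1<\beta\le-1/2$, and at most $\kappa^{2\beta+1}/n$ otherwise. Thus $\rho_n(x)\le Kn^{-\min\{1/2,\beta+1\}}\sum_a\|h_x^a\|$, and (ii) follows from (i).

For (iii) we use Le Cam's two-point method. Let $\delta=1/(4\sqrt\kappa)$. Given $\mu\ne0$ and $f_0$ in $\Hx$ with $\|f_0\|\le\delta$, put
\begin{equation}\label{eq:twopoint}
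 f_\pm=f_0\pm\delta u,\qquad u=R\mu/\|R^{1/2}\mu\|.
\end{equation}
Then $\|u\|_{(n)}=1$ and $\la u,\mu\ra=\|R^{1/2}\mu\|$. Both $f_\pm$ belong to the binary model, and $|f_\pm|\le1/2$. Bounding the Kullback--Leibler divergence of each observation by its $\chi^2$ divergence, we see that the divergence between the two laws of the sample is at most
\[
 nE\Bigl[\frac{(f_+(X)-f_-(X))^2}{1-f_-(X)^2}\Bigr]\le\frac{16}3\delta^2n\|u\|_P^2\le\frac13.
\]
By Pinsker's inequality their total variation distance is below $1/2$. Under one of the two laws, therefore, any estimator errs by at least half the distance between the two targets with probability at least $1/4$.

We may assume $\rho_n(x)>0$. Choose $a$ with $\|R^{1/2}g_x^a\|\ge\rho_n(x)/\sqrt m$, and take $\mu=g_x^a$ and $f_0=\delta\mu/\|\mu\|$. The two values of $M_{aa}(x)$ differ by $4\delta^2\|g_x^a\|\,\|R^{1/2}g_x^a\|$. This is at least $c\rho_n(x)$, with $c$ determined by $\kappa$, $m$ and the smallest nonzero $\|g_x^a\|$. \qed

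\section{Proof of Theorem \ref{thm:main}}

In this section the constants depend only on $k_\cX$ and $\Omega$. Write $\omega_n=\sqrt{J_n/n}$, so that $\omega_n^2=\sum_a\|R^{1/2}\mu_a\|^2$. Fix $\chi\in C_c^\infty(\R^m)$ equal to $1$ near $\Omega$. Applying \eq{eq:dual} to the function $x^a\chi(x)$, we get
\begin{equation}\label{eq:floor}
 n^{-1/2}\le K\omega_n.
\end{equation}

To prove (ii), choose $a$ with $\|R^{1/2}\mu_a\|\ge\omega_n/\sqrt m$. In \eq{eq:twopoint} take $\mu=\mu_a$ and $f_0=c_0x^a\chi$, with $c_0>0$ so small that $\|f_0\|\le\delta$. Since $\pd_af_0=c_0$ on $\Omega$, the two values of $\bM_{aa}$ differ by $4\delta c_0\|R^{1/2}\mu_a\|$, and the argument of Appendix \ref{app:general} applies.

For (iii), \eq{eq:Jn} shows that $J_n$ increases to $\sum_a\sup_f\{2E[\pd_af(X)]-\|f\|_P^2\}$. The space $C_c^\infty$ is dense in $\Hx$ and in $L^2(P_X)$. By the Riesz theorem, the limit is finite exactly when \eq{eq:ibp} holds, and then it equals $J$.

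We turn to (i). Fix $t$ with $m/2+2<t<s-m/2$. Multiplication by $\chi$ is Hilbert--Schmidt from $H^s$ to $H^t$. Indeed, on the Fourier side its kernel is a constant times
\[
 (1+\|\omega\|^2)^{t/2}\,\hat\chi(\omega-\omega')\,(1+\|\omega'\|^2)^{-s/2},
\]
which is square integrable because $s-t>m/2$. The functionals $f\mapsto\pd^\alpha f(x)$, $|\alpha|\le2$, are uniformly bounded on $H^t$. Hence, for $h\in L^2(P_X)$, the map $f\mapsto h\,\pd^\alpha f$ from $H^t$ to $L^2(P_X)$ has Hilbert--Schmidt norm at most $K\|h\|_P$. Composing the two maps, we obtain
\begin{equation}\label{eq:nuclear}
 \|h\,\pd^\alpha:\Hx\to L^2(P_X)\|_1\le K\|h\|_P\qquad(|\alpha|\le2).
\end{equation}
We use repeatedly that, for a trace class operator $W$, $\|W\|_1$ is the minimum of $\sum_j\|We_j\|$ over orthonormal bases $(e_j)$.

Let $D_{ab}=E[g_X^a\otimes g_X^b]$ and $\hD_{ab}=\frac1n\sum_ig_{X_i}^a\otimes g_{X_i}^b$. Then
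\begin{equation}\label{eq:decomp}
 \tilde M_{n,ab}-\bM_{ab}=\tr[A^*A(\hD_{ab}-D_{ab})]+\tr[A^*\Delta\hD_{ab}]+\tr[A^*\Delta\hD_{ba}]+\Theta_{ab},
\end{equation}
where $\Theta_{ab}=\frac1n\sum_i\la\Delta g_{X_i}^a,\Delta g_{X_i}^b\ra$ is a positive semidefinite matrix. From $\tr[A^*\Delta W]=\sum_j\la\Delta We_j,Ae_j\ra$ and Theorem \ref{thm:basic} (i), we have
\[
 E_*\bigl|\tr[A^*\Delta\hD_{ab}]\bigr|\le L^2\|\hR^{1/2}\hD_{ab}\|_1.
\]
The same theorem and $\hR\le I$ give
\[
 E_*\tr\Theta\le L^2\sum_a\tr[\hR\hD_{aa}]\le L^2\sum_a\|\hR^{1/2}\hD_{aa}\|_1.
\]
The vector $\hD_{ab}e_j$ is the sample mean of $\pd_be_j(X)g_X^a$, and $\|g_x^a\|\le K$. With a basis that attains the trace norm of $\pd_b$ in \eq{eq:nuclear}, it follows that
\begin{equation}\label{eq:Dhat}
 E\|\hD_{ab}-D_{ab}\|_1\le Kn^{-1/2}\sum_j\|\pd_be_j\|_P\le Kn^{-1/2}.
\end{equation}
With a basis that attains $\|R^{1/2}D_{ab}\|_1$, Theorem \ref{thm:basic} (ii) gives $E\|\hR^{1/2}D_{ab}\|_1\le K\|R^{1/2}D_{ab}\|_1$. Inserting these bounds in \eq{eq:decomp}, we arrive at
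\[
 E\|\tilde M_n-\bM\|_F\le KL^2\Bigl(n^{-1/2}+\sum_{a,b}\|R^{1/2}D_{ab}\|_1\Bigr).
\]
In view of \eq{eq:floor}, assertion (i) is reduced to the following inequality.

\begin{thm}\label{thm:key}
If $\Hx=H^s$ with $s>m+2$, then $\|R^{1/2}D_{ab}\|_1\le K\omega_n$ for all $a,b,n$ and all probabilities $P_X$ on $\Omega$.
\end{thm}

\begin{proof}
We shall construct a function $v$ with $\|v\|_{(n)}\le K$ whose average derivative equals the trace norm up to $Kn^{-1/2}$.

Three standard facts are used. First, sufficiently regular compactly supported wavelets, with the $L^2$-normalized functions of level $j\ge0$ multiplied by $2^{-js}$, form a Riesz basis $(\psi_\lambda)$ of $H^s$ \cite[Ch.~3]{Meyer92}. We count the scaling functions in level $0$, write $j=j(\lambda)$ for the level, and put $q=\lfloor s\rfloor+2$. Each $\psi_\lambda$ is supported in a closed cube $Q_\lambda$ of side at most $K2^{-j}$, and
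\begin{equation}\label{eq:wavelet}
 \|\pd^\alpha\psi_\lambda\|_\infty\le K2^{j(|\alpha|+m/2-s)}\qquad(|\alpha|\le q+1).
\end{equation}
The cubes of one level have bounded overlap, and at most $K2^{jm}$ of them meet $\Omega$. All sums below are restricted to the cubes meeting $\Omega$. Second, by \cite[Cor.~2.86]{BCD11},
\begin{equation}\label{eq:product}
 \|fg\|_{H^s}\le K\bigl(\|f\|_\infty\|g\|_{H^s}+\|f\|_{H^s}\|g\|_\infty\bigr).
\end{equation}
Third, if the supports of functions $f_\lambda$ have bounded overlap, then for fixed $l\ge0$
\begin{equation}\label{eq:overlap}
 \Bigl\|\sum f_\lambda\Bigr\|_{H^l}^2\le K\sum\|f_\lambda\|_{H^l}^2.
\end{equation}
This is the Cauchy--Schwarz inequality inside the integrals of the Sobolev--Slobodeckij norm, where boundedly many terms contribute at each point or pair of points.

\smallskip
{\em Step 1: expansion of the trace norm.}
By the polar decomposition, $\|R^{1/2}D_{ab}\|_1=\tr[U^*R^{1/2}D_{ab}]$ with $\|U\|\le1$. The operator $V=R^{1/2}U$ satisfies $\|Vf\|_{(n)}\le\|f\|_\Hx$. Let $(\tilde\psi_\lambda)$ be the dual Riesz basis in $\Hx$, and put
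\[
 u_\lambda=\chi\,V\tilde\psi_\lambda,\qquad\tau_\lambda=\|\nabla u_\lambda\|_\infty.
\]
A Riesz basis is the image of an orthonormal basis under a bounded operator, and multiplication by $\chi$ is Hilbert--Schmidt into $H^t$. Therefore
\begin{equation}\label{eq:u}
 \|u_\lambda\|_{H^s}\le K,\qquad\|u_\lambda\|_P\le Kn^{-1/2},\qquad\sum_\lambda\tau_\lambda^2\le K\sum_\lambda\|u_\lambda\|_{H^t}^2\le K.
\end{equation}
For $x\in\Omega$, the coefficient of $\psi_\lambda$ in $V^*g_x^a$ is $\la g_x^a,V\tilde\psi_\lambda\ra=\pd_au_\lambda(x)$. Hence
\begin{equation}\label{eq:expand}
 \|R^{1/2}D_{ab}\|_1=E\la V^*g_X^a,g_X^b\ra=E\Bigl[\sum_\lambda\pd_au_\lambda(X)\,\pd_b\psi_\lambda(X)\Bigr].
\end{equation}

\smallskip
{\em Step 2: the test function.}
The obvious candidate $\sum_\lambda u_\lambda\pd_b\psi_\lambda$ loses one derivative. We keep only the terms in which $u_\lambda$ nearly vanishes somewhere on the cube:
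\[
 \cZ=\Bigl\{\lambda:\min_{Q_\lambda}|u_\lambda|\le2^{-j}\tau_\lambda\Bigr\},\qquad v=\sum_{\lambda\in\cZ}u_\lambda\,\pd_b\psi_\lambda.
\]
By Eqs.~(\ref{eq:wavelet}) and (\ref{eq:u}), this series and its first derivatives converge uniformly. Thus
\begin{equation}\label{eq:remainder}
 \sum_\lambda\pd_au_\lambda\,\pd_b\psi_\lambda-\pd_av
 =\sum_{\lambda\notin\cZ}\pd_au_\lambda\,\pd_b\psi_\lambda-\sum_{\lambda\in\cZ}u_\lambda\,\pd_a\pd_b\psi_\lambda.
\end{equation}
For $\lambda\notin\cZ$ we have $|\pd_au_\lambda|\le\tau_\lambda\le2^j|u_\lambda|$ on $Q_\lambda$. Both $|v|$ and the absolute value of \eq{eq:remainder} are therefore at most a constant times
\[
 \bar u=\sum_\lambda2^{j(2+m/2-s)}|u_\lambda|\,1_{Q_\lambda}.
\]
Using bounded overlap within each level, \eq{eq:u} and $s>m+2$, we get
\begin{align}
 \|\bar u\|_P&\le K\sum_{j\ge0}2^{j(2+m/2-s)}\Bigl(\sum_{j(\lambda)=j}\|u_\lambda\|_P^2\Bigr)^{1/2}\nonumber\\
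 &\le Kn^{-1/2}\sum_{j\ge0}2^{j(2+m-s)}\le Kn^{-1/2}.\label{eq:ubar}
\end{align}

\smallskip
{\em Step 3: the bound $\|v\|_{H^s}\le K$.}
Let $\eta$ be a real Schwartz function whose Fourier transform equals $1$ near the origin. Write $u_\lambda=u_\lambda'+u_\lambda''$, where $u_\lambda'$ is the convolution of $u_\lambda$ with $2^{jm}\eta(2^j\cdot)$.

We have $\|u_\lambda''\|_{H^s}\le K$. The Fourier transform of $u_\lambda''$ vanishes on $\|\omega\|\le c2^j$, so the Cauchy--Schwarz inequality gives $\|u_\lambda''\|_\infty\le K2^{j(m/2-s)}$. From \eq{eq:wavelet} and interpolation between $H^0$ and $H^q$, we have $\|\pd_b\psi_\lambda\|_{H^s}\le K2^j$. Then \eq{eq:product} gives $\|u_\lambda''\pd_b\psi_\lambda\|_{H^s}\le K2^{j(1+m/2-s)}$, and \eq{eq:overlap} yields
\[
 \Bigl\|\sum_{\lambda\in\cZ}u_\lambda''\,\pd_b\psi_\lambda\Bigr\|_{H^s}\le K\sum_{j\geq0}2^{jm/2}\,2^{j(1+m/2-s)}\le K.
\]

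For $\lambda\in\cZ$, we claim that
\[
 \sup_{Q_\lambda}|\pd^\alpha u_\lambda'|\le K2^{j(|\alpha|-1)}\tau_\lambda\qquad(|\alpha|\le q).
\]
If $|\alpha|\ge1$, put one derivative on $u_\lambda$ and the others on the convolution kernel. If $\alpha=0$, the definition of $\cZ$ and the mean value theorem give $|u_\lambda|\le K2^{-j}\tau_\lambda$ on $Q_\lambda$. Also $\|u_\lambda''\|_\infty\le K2^{-j}\tau_\lambda$, because $u_\lambda$ is $\tau_\lambda$-Lipschitz. This proves the claim. Put
\[
 w_j=\sum_{\lambda\in\cZ,\ j(\lambda)=j}u_\lambda'\,\pd_b\psi_\lambda,\qquad\sigma_j^2=\sum_{j(\lambda)=j}\tau_\lambda^2.
\]
The Leibniz rule with Eqs.~(\ref{eq:wavelet}) and (\ref{eq:overlap}) gives $\|w_j\|_{H^l}\le K\sigma_j2^{j(l-s)}$ for $l=0$ and $l=q$, and hence for all $l\in[0,q]$. For $i\le j$ it follows that
\[
 |\la w_i,w_j\ra_{H^s}|\le\|w_i\|_{H^{s+1}}\|w_j\|_{H^{s-1}}\le K\sigma_i\sigma_j2^{i-j}.
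\]
Thus $\sum_jw_j$ converges in $H^s$, with squared norm at most $K\sum_j\sigma_j^2\le K$ by \eq{eq:u}. This completes Step 3.

\smallskip
Steps 2 and 3 show that $\|v\|_{(n)}\le K$. By Eqs.~(\ref{eq:expand})--(\ref{eq:ubar}), (\ref{eq:dual}) and (\ref{eq:floor}),
\[
 \|R^{1/2}D_{ab}\|_1\le\la\mu_a,v\ra+Kn^{-1/2}\le K\omega_n.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}

We first note a consequence of Theorem \ref{thm:basic}. Let $z(X)$ be square integrable with values in $(\ker C)^\perp$, and let $z_n=n^{-1/2}\sum_i(z(X_i)-E[z(X)])$. Then
\begin{equation}\label{eq:tight}
 E\|\hR^{1/2}z_n\|\to0.
\end{equation}
Indeed, for an orthonormal basis $(e_l)$ of $(\ker C)^\perp$ and any $l_0$, the left hand side is at most
\[
 \sum_{l\le l_0}\bigl(E\la z(X),e_l\ra^2\bigr)^{1/2}\bigl((1+\kappa)\la e_l,Re_l\ra\bigr)^{1/2}+\Bigl(\sum_{l>l_0}E\la z(X),e_l\ra^2\Bigr)^{1/2}.
\]
The first term tends to zero as $n\to\infty$, and the second is small for large $l_0$.

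We now examine the terms of \eq{eq:decomp}. The first equals $\frac1n\sum_iM_{ab}(X_i)-\bM_{ab}$. With the basis used in \eq{eq:Dhat},
\[
 \sqrt n\,E\bigl|\tr[A^*\Delta(\hD_{ab}-D_{ab})]\bigr|\le L^2\sum_jE\|\hR^{1/2}\sqrt n(\hD_{ab}-D_{ab})e_j\|.
\]
Each summand tends to zero by Eqs.~(\ref{eq:kerC}) and (\ref{eq:tight}), and is dominated by the summable sequence $K\|\pd_be_j\|_P$. We may therefore replace $\hD$ by $D$ in the two linear terms.

Since $P_X$ has compact support, \eq{eq:ibp} extends to all $C^1$ functions by mollification. Applying it to $u\,\pd_bf$ for $u,f\in\Hx$, we find
\[
 D_{ab}=S^*G,\qquad Gf=-\pd_a\pd_bf-\zeta_a\pd_bf.
\]
By \eq{eq:nuclear}, $G$ is of trace class. From now on let $(e_j)$ be an orthonormal basis for which $h_j=Ge_j$ satisfies $\sum_j\|h_j\|_P<\infty$.

For the quadratic term, \eq{eq:e} gives $E\tr\Theta\le KL^2\sum_a\tr[RD_{aa}]$. Taking $b=a$ above, we have
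\[
 \sqrt n\tr[RD_{aa}]\le\sum_j\|h_j\|_P\,\|\sqrt n\,SRe_j\|_P.
\]
Here $\|\sqrt n\,SRe_j\|_P^2=\la e_j,nC(I+nC)^{-2}e_j\ra$ is at most $1$ and tends to zero. Hence $\Theta=o_p(n^{-1/2})$.

For the linear terms, consider the seminorms on $L^2(P_X)$
\[
 \mathcal E_n(h)=\sqrt n\,E\Bigl\|\Delta S^*h-\frac1n\sum_ih(X_i)\xi_i\Bigr\|.
\]
Theorem \ref{thm:basic} and $\|SRS^*\|\le1/n$ give $\mathcal E_n(h)\le KL\|h\|_P$. If $h\in\Hx$, then $S^*h=Ch$, and \eq{eq:normal} gives
\[
 \Delta Ch-\frac1n\sum_ih(X_i)\xi_i=-\frac1n(A+\Delta)h+\Delta(C-\hC)h.
\]
By Theorem \ref{thm:basic} (i), the first term on the right has expected norm $O(1/n)$. The second has expected norm $o(n^{-1/2})$, by the same theorem and \eq{eq:tight} with $z=h\Phi$. Thus $\mathcal E_n(h)\to0$ for $h\in\Hx$, and by density for all $h\in L^2(P_X)$. Dominated convergence gives $\sum_j\mathcal E_n(h_j)\to0$, so that
\[
 \tr[A^*\Delta D_{ab}]=\sum_j\la\Delta S^*h_j,Ae_j\ra=\frac1n\sum_i\Bigl\la\xi_i,\sum_jh_j(X_i)Ae_j\Bigr\ra+o_p(n^{-1/2}).
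\]
The map $\Phi$ is $C^2$ because $s>m/2+2$, and $h_j(x)=\la e_j,-\pd_a\pd_b\Phi(x)-\zeta_a(x)\pd_b\Phi(x)\ra$. The inner sum is therefore $\Lambda_{ab}(X_i)$, which proves \eq{eq:linear}. As $F(X,Y)$ is centered and square integrable, the central limit theorem applies. \qed

\section{Proof of Theorem \ref{thm:gauss}}

We compare the estimator with polynomial regression of degree about $N$, and then argue as for series estimators \cite{Newey97}. After rescaling $x$, the bandwidth is $1$. With $w(x)=e^{-\|x\|^2/2}$, the functions $e_\alpha=w(x)x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\Hx$ \cite[Sec.~4.4]{SC08}. Put $W=(C+\eps_nI)^{-1/2}$ and $\phi(x)=W\Phi(x)$.

First, we prove
\begin{equation}\label{eq:lev}
 \sup_{x\in\Omega}\bigl(\|\phi(x)\|+\|\pd_a\phi(x)\|\bigr)\le\ell:=KN^\gamma.
\end{equation}
Let $\pi$ be a polynomial of degree at most $2N$. Markov's inequality for convex bodies \cite{Wilhelmsen74} states that $\sup_\Omega\|\nabla\pi\|\le KN^2\sup_\Omega|\pi|$. If $|\pi|$ is maximal on $\Omega$ at $x_0$, then $|\pi|\ge|\pi(x_0)|/2$ on $x_0+cN^{-2}(\Omega-x_0)$. This subset of $\Omega$ contains a ball of radius of order $N^{-2}$. The concentric ball of half the radius has probability at least $cN^{-2(m+\nu)}$. Hence $\sup_\Omega|\pi|\le KN^{m+\nu}\|\pi\|_P$ and $\|\pi\|_{C^1(\Omega)}\le KN^\gamma\|\pi\|_P$.

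For $f\in\Hx$, let $\pi$ be the Taylor polynomial of $f/w$ of degree $2N$ at the origin. For $z$ in a bounded subset of $\mathbb C^m$, the remainder is at most
\[
 \|f\|_\Hx\Bigl(\sum_{l>2N}\frac{\|z\|^{2l}}{l!}\Bigr)^{1/2}\le K^NN^{-N}\|f\|_\Hx\le K\sqrt{\eps_n}\,\|f\|_\Hx.
\]
By Cauchy's estimates, the same bound holds in $C^1(\Omega)$. As $w$ is bounded below on $\Omega$, we obtain $\|f\|_{C^1(\Omega)}\le KN^\gamma(\|f\|_P^2+\eps_n\|f\|_\Hx^2)^{1/2}$. This is \eq{eq:lev} by duality.

Next, we construct $A_n:\Hx\to\Hy$ with
\begin{equation}\label{eq:approx}
 \|\Psi-A_n\Phi\|_{C^1(\Omega)}+\sqrt{\eps_n}\,\|A_n\|\le KN^{1-r}.
\end{equation}
Multiply $\Psi/w$ by a smooth cutoff equal to $1$ near $\Omega$, so that the product is $C^r$ with support in a cube $(-\varrho,\varrho)^m$. Substitute $x^a=\varrho\cos\vartheta_a$, and convolve in $\vartheta$ with $N^m\eta(N\cdot)$. Here $\hat\eta$ is smooth, real, even in each coordinate, equal to $1$ near $0$, and supported in $\{\sum_a|\omega_a|\le1/2\}$. The result is a polynomial $\sum_\alpha\pi_\alpha x^\alpha$ of degree at most $N/2$ with coefficients in $\Hy$.

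All moments of $\eta$ of positive order vanish, so Taylor's formula bounds the $C^1$ error in $\vartheta$ by $KN^{1-r}$. The same bound holds in $x$ on $\Omega$, which lies in the interior of the cube. The Chebyshev coefficients of the polynomial are bounded, and hence $\|\pi_\alpha\|\le K^N$. Thus $A_n=\sum_\alpha\sqrt{\alpha!}\,\pi_\alpha\otimes e_\alpha$ satisfies $\eps_n\|A_n\|^2\le K^NN^{-N/2}$, and \eq{eq:approx} follows.

Write $\phi_i=\phi(X_i)$ and $\Sigma=W(\hC+\eps_nI)W$. Then $\hA-A_n=(\Xi+\Xi')\Sigma^{-1}W$, where
\[
 \Xi=\frac1n\sum_i\xi_i\otimes\phi_i,\qquad\Xi'=\frac1n\sum_i(\Psi(X_i)-A_n\Phi_i)\otimes\phi_i-\eps_nA_nW.
\]
By \eq{eq:lev} and Chebyshev's inequality, $\|\Sigma-I\|_{HS}=O_p(\ell^2/\sqrt n)=o_p(1)$ and $\|\Xi\|_{HS}=O_p(\ell/\sqrt n)$. By \eq{eq:approx}, $\|\Xi'\|\le K\ell N^{1-r}$. Uniformly on $\Omega$, therefore,
\[
 \hA g_x^a-\pd_a\Psi(x)=\Xi\,\pd_a\phi(x)+O_p(\ell^4/n+\ell^2N^{1-r}).
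\]
The choice of $\theta$ makes the remainder $o_p(n^{-1/2})$. The squared norm of the main term is $O_p(\ell^4/n)=o_p(n^{-1/2})$ as well.

Put $\Gamma_{ab}=E[\pd_b\Psi(X)\otimes\pd_a\phi(X)]$. Its empirical version differs from it by $O_p(\ell/\sqrt n)$ in Hilbert--Schmidt norm. Hence
\[
 \frac1n\sum_i\la\Xi\,\pd_a\phi(X_i),\pd_b\Psi(X_i)\ra=\la\Xi,\Gamma_{ab}\ra_{HS}+O_p(\ell^2/n),
\]
and we obtain
\[
 \tilde M_{n,ab}=\frac1n\sum_iM_{ab}(X_i)+\frac1n\sum_i\la\xi_i,(\Gamma_{ab}+\Gamma_{ba})\phi_i\ra+o_p(n^{-1/2}).
\]
The terms of the second sum are i.i.d.~and centered. From $E[\phi(X)\otimes\phi(X)]\le I$ we have $E\|\Gamma_{ab}\phi(X)\|^2\le\|\Gamma_{ab}\|_{HS}^2\le K\ell^2$, which proves the first assertion.

If $J<\infty$, \eq{eq:ibp} gives $\Gamma_{ab}=E[\Lambda_{ab}(X)\otimes\phi(X)]$. The function $\Gamma_{ab}\phi(\cdot)$ is then obtained by applying $SS^*(SS^*+\eps_nI)^{-1}$ to each coordinate of $\Lambda_{ab}$. Since $\Hx$ is dense in $L^2(P_X)$, these contractions converge strongly to the identity. Thus $E\|\Gamma_{ab}\phi(X)-\Lambda_{ab}(X)\|^2\to0$, and \eq{eq:linear} follows. \qed

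\section{Proof of Theorem \ref{thm:sharp}}

Let $Q_0$ be the given cube and $\tau=n^{-1/(2s)}$. The Sobolev inequality, scaled to a subcube of side $\tau$, gives for $x\in Q_0$
\[
 \|\nabla u(x)\|\le K\tau^{-1-m/2}\bigl(\|u\|_{L^2(Q_0)}+\tau^s\|u\|_{H^s}\bigr).
\]
By \eq{eq:dual}, $\rho_n(x)^2\le K\tau^{2s-m-2}$ on $Q_0$.

Let $h=h_0\tau$, with a constant $h_0$ to be chosen. In $Q_0$ take disjoint cubes $Q_l$ of side $h$ and centers $x_l$, whose number is of order $h^{-m}$. Put $\varphi_l=h^{s-m/2}\varphi((\cdot-x_l)/h)$ for a fixed nonzero $\varphi\in C_c^\infty((-\frac12,\frac12)^m)$, so that $\|\varphi_l\|_\Hx\le K$. The ridge fit to the response vector $y_l=(\varphi_l(X_i))_{i=1}^n$ is $\varphi_l-\hR\varphi_l$. Consider
\[
 T=\frac1n\sum_l\sum_{i:X_i\in Q_l}\|\nabla(\varphi_l-\hR\varphi_l)(X_i)\|^2,
\]
which is at most $K$. We have $|\pd_a(\hR\varphi_l)(x)|^2\le K\la g_x^a,\hR g_x^a\ra$. The inequality $\|u-v\|^2\ge\frac12\|u\|^2-\|v\|^2$ and Theorem \ref{thm:basic} (ii) then give
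\[
 E[T]\ge c\,h^{2s-m-2}-K\tau^{2s-m-2},
\]
with constants independent of $h_0$. As $2s>m+2$, we can fix $h_0$ so large that $E[T]\ge\frac c2h^{2s-m-2}$.

The $Y_i$ are independent uniform signs, so $nE_*\tr\tilde M_n$ is the squared Frobenius norm of the linear map from the responses to the fitted gradients at the data points. The vectors $y_l$ are orthogonal, and Bessel's inequality gives $T\le\max_l\|y_l\|^2\,E_*\tr\tilde M_n$. Since $nh^m$ grows as a power of $n$, the Chernoff bound shows that every $Q_l$ contains at most $Knh^m$ points, outside an event whose probability is smaller than any power of $n$. Outside that event, $\max_l\|y_l\|^2\le Knh^{2s}$. As $T$ is bounded, we conclude that $E\tr\tilde M_n\ge c/(nh^{m+2})$ for large $n$. Since $\bM=0$, this is the assertion. \qed

\end{document}
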